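# Tight Regret Bounds for the AGN Channel Under KL Divergence Constraints Around an Arbitrary Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayes estimator designed for the wrong prior incurs an excess mean square error, or regret. For the $K$-dimensional additive Gaussian noise channel, the largest regret compatible with a Kullback–Leibler divergence $\varepsilon$ between the two priors is determined up to universal constants. The result holds for all $K$ and $\varepsilon$, with no assumption on either prior. Exact constants are obtained in two regimes. For $1\ll\varepsilon\ll K$, the largest regret is asymptotic to $K\operatorname{erf}(\varepsilon/(2\sqrt K))$. For fixed $K$ and $\varepsilon\to0$, it is asymptotic to $\Gamma_K\,\varepsilon\sqrt{2\log(1/\varepsilon)}$, where $\Gamma_K$ is the maximal Gaussian perimeter of a convex set. In both regimes, no robust estimator has a better guarantee over all reference priors.

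## 1. Introduction and Problem Formulation

Fauß, Zoubir, Dytso and Poor [1] studied the minimum mean square error (MMSE) of the additive Gaussian noise (AGN) channel when the input lies in a Kullback–Leibler (KL) ball around a Gaussian prior; see also [2, 3]. They showed that the estimator with the smallest worst-case error is linear, and observed that it pays for its robustness with a loss in nominal performance. This leaves two questions. How close can a single estimator come to the one that knows the true prior? What happens if the reference prior is not Gaussian? The first question asks for the minimax regret [4, 5]. Here its worst case over all reference priors is determined.

The closest earlier result is Verdú's identity [6]: the regret of a mismatched Bayes estimator, integrated over all signal-to-noise ratios (SNRs), is twice the KL divergence between the priors. The identity gives no bound at a prescribed SNR. Such bounds follow from transportation inequalities if the reference is log-concave or has bounded support. In empirical Bayes theory, the regret is bounded in terms of the Hellinger distance between the output distributions, either for a regularized estimator [7, 8] or for light-tailed scalar priors [9]. These results use a weaker notion of closeness and do not determine the quantities studied below.

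Let
$$Y=X+N,\qquad N\sim\mathcal N(0,I_K),$$
where $X\sim P$ is independent of $N$. The Bayes estimator $f_P(y)=y-E_P[N\mid Y=y]$ is defined without moment conditions, and its error satisfies $\operatorname{mmse}(P)\le K$. The regret of an estimator $f$ is
$$\operatorname{reg}(f,P):=E_P\|f(Y)-X\|^2-\operatorname{mmse}(P)=E_P\|f(Y)-f_P(Y)\|^2 .$$
For a reference prior $P_0$, let $f_0:=f_{P_0}$ be the nominal estimator and let $\mathcal P_\varepsilon:=\{P: D_{\rm KL}(P\Vert P_0)\le\varepsilon\}$. The quantities of interest are
$$R_K(\varepsilon):=\sup_{P_0}\,\sup_{P\in\mathcal P_\varepsilon}\operatorname{reg}(f_0,P),\qquad R_K^*(\varepsilon):=\sup_{P_0}\,\inf_f\,\sup_{P\in\mathcal P_\varepsilon}\operatorname{reg}(f,P),$$
where $P_0$ ranges over all distributions on $\mathbb R^K$. The choices $f=f_0$ and $f(y)=y$ show that $R_K^*\le\min\{R_K,K\}$.

Section 2 contains the results, Section 3 comments on them, and Section 4 gives the proofs. Two applications follow in Section 5.

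Regarding notation, logarithms are natural, and $c,C$ are positive universal constants that may change from line to line. The relation $a\asymp b$ means $cb\le a\le Cb$. Constants written $C_K$ may depend on $K$. The density of $N$ is $\gamma$, the scalar standard normal density and distribution function are $\varphi$ and $\Phi$, and
$$S:=\|N\|^2-K,\qquad L:=\log(e+1/\varepsilon).$$

## 2. Result

Define the concave, increasing function
$$\Lambda_K(l):=\sqrt{K\min\{l,K\}}+K^{1/4}\sqrt l,\qquad l\ge0 .$$

**Theorem 1.** For all $K\ge1$ and $\varepsilon>0$,
$$R_K^*(\varepsilon)\asymp\min\{K,\varepsilon\Lambda_K(L)\},\qquad R_K(\varepsilon)\asymp\min\{K,\varepsilon\Lambda_K(L)\}+\varepsilon .$$

There are thus four regimes:

| Radius | Order of $R_K^*(\varepsilon)$ |
|---|---|
| $\varepsilon\ge\sqrt K$ | $K$ |
| $e^{-K}\le\varepsilon\le\sqrt K$ | $\varepsilon\sqrt{KL}$ |
| $e^{-K^{3/2}}\le\varepsilon\le e^{-K}$ | $\varepsilon K$ |
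| $\varepsilon\le e^{-K^{3/2}}$ | $\varepsilon K^{1/4}\sqrt L$ |

The transition between the first two regimes has an exact profile.

**Theorem 2.** For all $K\ge1$ and $\varepsilon>0$,
$$K\operatorname{erf}\Bigl(\frac{\varepsilon}{2\sqrt K}\Bigr)-C\sqrt K\le R_K^*(\varepsilon)\le R_K(\varepsilon)\le K\operatorname{erf}\Bigl(\frac{\varepsilon}{2\sqrt K}\Bigr)+C\Bigl(\sqrt{K(1+\varepsilon)}+\varepsilon\Bigr).$$

Since also $R_K^*\le K$, it follows that $R_K^*(\varepsilon)\sim K\operatorname{erf}(\varepsilon/(2\sqrt K))$ whenever $K,\varepsilon\to\infty$. The same holds for $R_K$ if, in addition, $\varepsilon=o(K)$.

For a closed convex set $\Pi\subset\mathbb R^K$ with nonempty interior, let $\operatorname{Per}(\Pi):=\int_{\partial\Pi}\gamma\,d\mathcal H^{K-1}$ be its Gaussian perimeter. Let $\Gamma_K$ be the supremum over all such sets. Ball [10] and Nazarov [11] showed that $\Gamma_K\asymp K^{1/4}$.

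**Theorem 3.** For fixed $K$ and $\varepsilon\to0$,
$$R_K^*(\varepsilon)\sim R_K(\varepsilon)\sim\Gamma_K\,\varepsilon\sqrt{2\log(1/\varepsilon)} .$$
For $K=1$, the right-hand side equals $\frac{2}{\sqrt\pi}\,\varepsilon\sqrt{\log(1/\varepsilon)}$.

## 3. Discussion

1) With $p=P*\gamma$ and $p_0=P_0*\gamma$, Tweedie's formula gives
$$\operatorname{reg}(f_0,P)=\int p\,\Bigl\|\nabla\log\frac p{p_0}\Bigr\|^2 . \tag{1}$$
The theorems therefore determine how large the relative Fisher information of two smoothed distributions can be, given their KL divergence before smoothing. Equivalently, they determine the largest value of the integrand in Verdú's identity.

2) The Gaussian reference in [1] is far from the worst one. If $P_0$ is log-concave, its posteriors are $1$-strongly log-concave. Talagrand's inequality [12] then bounds $\|f_P(y)-f_0(y)\|^2$ by twice the divergence between the posteriors, and the chain rule gives $\operatorname{reg}(f_0,P)\le2\varepsilon$. For such references, a mismatch of $o(K)$ nats has a vanishing cost per coordinate. Over all references, this is true if and only if $\varepsilon=o(\sqrt K)$.

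3) The upper bounds on $R_K$ concern the nominal estimator, which requires neither regularization nor knowledge of $\varepsilon$. The lower bounds on $R_K^*$ apply to every estimator. For a particular $P_0$, a robust estimator may still improve on $f_0$. When $\varepsilon$ stays bounded and $K\to\infty$, the order of the regret is determined here, but its exact constant is not.

4) For noise covariance $\sigma^2I$, all regrets are multiplied by $\sigma^2$. For $n$ conditionally independent observations, the factor is $\sigma^2/n$. For a general covariance $\Sigma_N$, the theorems hold unchanged if errors are measured in the norm induced by $\Sigma_N^{-1}$.

## 4. Proof

Both the regret and the KL divergence can be written as integrals over levels of a likelihood ratio. For the divergence, this is a standard representation [13]. The upper bounds follow from comparing the two integrands level by level. The lower bounds use random constellations near their decoding threshold, as in [14, 15], and Nazarov's polyhedra [11].

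### 4.1. Bounding the flux across a level set

Let $\nu$ be a nonzero finite measure of mass $|\nu|$. The function $v=\nu*\gamma$ is positive and real analytic. Under the input distribution $\nu/|\nu|$,
$$\nabla\log v=-E[N|Y],\qquad \Delta v=v\,E[S|Y],\qquad \nabla^2\log v=\operatorname{Cov}(N|Y)-I . \tag{2}$$
Since $ES=0$ and $ES^2=2K$, the function $\Delta v$ is integrable with integral zero, and
$$\int\frac{\|\nabla v\|^2}{v}\le K|\nu|,\qquad \Bigl|\int B\,\Delta v\Bigr|\le\sqrt K\,|\nu|\quad\text{if }0\le B\le1 . \tag{3}$$

Put $s_\nu(y):=E[S_+\mid Y=y]$ and $\tau_n:=2\sqrt{Kn}+2n$. The tail bound $\Pr(S\ge\tau_n)\le e^{-n}$ [16, Lemma 1] gives $E(S-\tau_n)_+\le3\sqrt K e^{-n}$ for real $n\ge1$. By (2) and Jensen's inequality,
$$\Delta v\le v s_\nu,\qquad \|\nabla\log v\|^2\le K+s_\nu,\qquad \int v\,(s_\nu-\tau_n)_+\le3\sqrt K\,|\nu|\,e^{-n}. \tag{4}$$

Integration by parts is used in the following form. Suppose that a $C^1$ vector field is integrable and that its divergence is the sum of an integrable function and a function of one sign. Then the divergence has integral zero. This follows by testing against cutoffs that increase to $1$ and whose gradients tend to zero uniformly.

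For finite measures $\mu,\nu$ with $u=\mu*\gamma$ and $v=\nu*\gamma$, define the *flux*
$$A(\mu,\nu):=\int_{\{u>v\}}\Delta(v-u).$$
It depends only on $\mu-\nu$. It is symmetric in $\mu$ and $\nu$, because $\{u=v\}$ is a null set unless $u\equiv v$.

**Lemma 1.** Let $\mu,\nu\neq0$, $\ell=\log(u/v)$ and $A(t)=A(\mu,e^t\nu)$. Then $A$ is continuous and nonnegative, and for every measurable $\beta\ge0$,
$$\int\beta(\ell)\,\|\nabla\ell\|^2u=\int\beta(t)A(t)\,dt . \tag{5}$$
If $|\mu|=1$, then for all $t>0$,
$$A(0)\le A(-t)+K+t\sqrt K . \tag{6}$$

*Proof.* If $\ell$ is constant, then $A\equiv0$. Otherwise the level sets of $\ell$ are null, so $A$ is continuous.

Let $\beta\ge0$ be continuous with compact support. Set $B(x)=\int_{-\infty}^x\beta(t)\,dt$ and $\tilde B(x)=\int_{-\infty}^xe^t\beta(t)\,dt$. Then
$$\operatorname{div}\bigl(\tilde B(\ell)\nabla v-B(\ell)\nabla u\bigr)=\tilde B(\ell)\Delta v-B(\ell)\Delta u-\beta(\ell)\|\nabla\ell\|^2u .$$
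Integrating and applying Fubini's theorem gives (5) for such $\beta$. It follows that $A\ge0$ and that (5) holds for all measurable $\beta\ge0$. For the same compactly supported $\beta$,
$$\int\beta(\ell)\,\nabla\ell\cdot\nabla u=-\int B(\ell)\,\Delta u, \tag{7}$$
where the left integrand is integrable by (3), (5) and the Cauchy–Schwarz inequality.

Now let $|\mu|=1$, and let $\beta$ also be smooth with $\beta\le1$. On the support of $\beta(\ell)$, the functions $u$ and $v$ are comparable. Hence the field $\beta(\ell)u\nabla\ell$ and the three terms of its divergence are integrable, and (5) gives
$$-\int\beta'(t)A(t)\,dt=\int\beta(\ell)\,u\,\Delta\ell+\int\beta(\ell)\,\nabla\ell\cdot\nabla u .$$
By (2), $\Delta\ell\le\operatorname{tr}\operatorname{Cov}_\mu(N|Y)$, so the first term on the right is at most $K$. By (7) and (3), the second is at most $\sqrt K\int\beta$. Letting $\beta$ run through mollifications of $1_{[-t,0]}$ gives (6). ∎

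The next lemma bounds the flux by the mass of one measure, with only a logarithmic dependence on the mass of the other.

**Lemma 2.** Let $\mu,\nu\ne0$ and $l=\log(e+|\nu|/|\mu|)$. Then
$$A(\mu,\nu)\le C\,|\mu|\,\Lambda_K(l),\qquad A(\mu,\nu)\le|\mu|\bigl(\Gamma_K\sqrt{2l}+C_K\,l^{1/3}\bigr). \tag{8}$$

*Proof.* By scaling, assume $|\mu|=1$, so that $|\nu|\le e^l$. Since $\int_{\{u>v\}}v\le1$, (3) and (4) give
$$A(\mu,\nu)\le\sqrt K+\tau_l+3\sqrt K .$$
This proves the first bound for $l\le K$.

Now let $X\sim\mu$, $b>0$ and $\Omega=\{-b<\ell(Y)<0\}$. Averaging (6) over $t\in(0,b)$ and using (5) yields
$$A(\mu,\nu)\le K+b\sqrt K+\frac1b\,E\bigl[\|\nabla\ell(Y)\|^21_\Omega\bigr]. \tag{9}$$
Define
$$\psi_x(z)=\log v(x+z)+\tfrac12\|z\|^2,\qquad \chi_x(z)=\log u(x+z)+\tfrac12\|z\|^2 .$$
Then $\ell(Y)=\chi_X(N)-\psi_X(N)$, and $\psi_x$ is convex by (2).

Let $d=\sqrt{2l}+\sqrt K$ and $W=\min\{\|\nabla\psi_X(N)\|,d\}$. Since $d^2\ge K+\tau_l$, (4) implies
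$$\|\nabla\ell(Y)\|\le W+\|N\|+\|\nabla\log u(Y)\|+\sqrt{(s_\nu(Y)-\tau_l)_+}\,.$$
On $\Omega$ we have $u<v$, so (4) also gives $E[(s_\nu(Y)-\tau_l)_+1_\Omega]\le3\sqrt K$. By Minkowski's inequality,
$$E\bigl[\|\nabla\ell(Y)\|^21_\Omega\bigr]\le\Bigl(\sqrt{E[W^21_\Omega]}+4\sqrt K\Bigr)^2 . \tag{10}$$
The right-hand side is at most $25d^2$. Taking $b=dK^{-1/4}$ in (9) gives $A(\mu,\nu)\le K+26K^{1/4}d$. This proves the first bound for $l\ge K$.

For the second bound, let $\bar\chi(x)=E\chi_x(N)$. Since $\nabla\chi_X(N)=N-E[N|Y]$, the Gaussian Poincaré inequality gives, for $\eta>0$,
$$\Pr\bigl(|\chi_X(N)-\bar\chi(X)|>\eta\bigr)\le K/\eta^2 .$$
On $\Omega$, outside this event, $\psi_X(N)$ lies in an interval of length $b+2\eta$ that depends only on $X$. The sublevel sets of $\psi_x$ are convex, so the coarea formula gives $E[\|\nabla\psi_x(N)\|1\{\psi_x(N)\in I\}]\le\Gamma_K|I|$ for every interval $I$. Therefore
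$$E[W^21_\Omega]\le d\,\Gamma_K(b+2\eta)+d^2K/\eta^2 .$$
With $b=d^{2/3}$ and $\eta=d^{1/3}$, (9) and (10) give $A(\mu,\nu)\le\Gamma_Kd+C_Kd^{2/3}$, which proves the claim. ∎

### 4.2. Proof of the upper bounds

Let $P\in\mathcal P_\varepsilon$, and write $g=dP/dP_0$, $\ell=\log(p/p_0)$, $s=s_{P_0}$ and $A(t)=A(P,e^tP_0)$. By (1) and (5),
$$\operatorname{reg}(f_0,P)=\int_{\mathbb R}A(t)\,dt=\int_0^\infty A(P,aP_0)\,\frac{da}a . \tag{11}$$

**Theorems 1 and 3.** Let $m(a)=E_{P_0}(g-a)_+$ for $a>1$ and $m(a)=E_{P_0}(a-g)_+$ for $a<1$. By Fubini's theorem,
$$\int_0^\infty m(a)\,\frac{da}a=E_{P_0}[g\log g-g+1]\le\varepsilon . \tag{12}$$
The two parts of the Jordan decomposition of $P-aP_0$ have masses $m(a)$ and $m(a)+|a-1|$. Lemma 2 and the symmetry of the flux give
$$A(P,aP_0)\le m(a)\,\Psi(l(a)),\qquad l(a)=\log\Bigl(e+1+\frac{|a-1|}{m(a)}\Bigr),$$
where $\Psi$ is either of the two concave, increasing functions of $l$ in (8). If $m(a)=0$, the flux vanishes. Fix an integer $t_0\ge2$ and split (11) at $t_0$.

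*Levels below $t_0$.* By (12), the measure $\omega(da)=m(a)\,da/(\varepsilon a)$ on $(0,e^{t_0})$ has mass at most one. Moreover,
$$l(a)\le(\log(1/a))_++\log\bigl(e+1+a/m(a)\bigr).$$
On $(0,1)$, the function $m(a)/a$ is nondecreasing and $\log(1/a)$ is decreasing. By Chebyshev's integral inequality, the first term therefore has $\omega$-integral at most $1$. By Jensen's inequality, the second has $\omega$-integral at most $\log(e+1+e^{t_0}/\varepsilon)\le L+t_0$. Another application of Jensen's inequality gives
$$\int_{-\infty}^{t_0}A(t)\,dt\le\varepsilon\,\Psi(L+t_0+1).$$

*Levels above $t_0$.* The negative part of $P-aP_0$ is at most $aP_0$. Hence, by (2) and (3), for $t>0$,
$$A(t)\le\sqrt K\,m(e^t)+e^t\int_{\{\ell>t\}}p_0\,s,\qquad\text{so that}\qquad \int_{t_0}^\infty A(t)\,dt\le\varepsilon\sqrt K+\int_{\{\ell>t_0\}}p\,s .$$
Let $\pi_j=\int_{\{j<\ell\le j+1\}}p$. The function $p\ell-p+p_0$ is nonnegative, is at least $p\ell/2$ where $\ell\ge2$, and has integral at most $\varepsilon$ by data processing. Thus $\sum_{j\ge2}j\pi_j\le2\varepsilon$. On the $j$th slice, use $p\le e^{j+1}p_0$ and apply (4) with $n=2j+L$. Since $\tau_n\le4n\sqrt K$ and $e^{-L}\le\varepsilon$,
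$$\int_{\{\ell>t_0\}}p\,s\le\sum_{j\ge t_0}\Bigl(4\sqrt K(2j+L)\pi_j+3\sqrt K\,e^{1-j-L}\Bigr)\le C\varepsilon\sqrt K\Bigl(1+\frac L{t_0}\Bigr).$$

Combining the two ranges gives
$$R_K(\varepsilon)\le\varepsilon\,\Psi(L+t_0+1)+C\varepsilon\sqrt K\,(1+L/t_0).$$
The second choice of $\Psi$, with $t_0=\lceil L^{2/3}\rceil+1$, gives $R_K(\varepsilon)\le\varepsilon(\Gamma_K\sqrt{2L}+C_KL^{1/3})$. This is the upper bound in Theorem 3.

The first choice, with $t_0=\lceil L\rceil+1$, gives $R_K(\varepsilon)\le C\varepsilon\Lambda_K(L)$. The upper bounds in Theorem 1 follow from this estimate, from $R_K^*\le K$, and from the bound $R_K(\varepsilon)\le C(K+\varepsilon)$ contained in Theorem 2.

**Theorem 2.** Assume first that $g\le e^D$ with $D\ge1$, so that $\ell\le D$. If $\ell$ is constant, the regret is zero. Otherwise the distribution function $F$ of $\ell(Y)$ under $P$ is continuous, and $F(t)\le e^t$. By (2) and (4), $A\le J+\tilde J$, where
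$$J(t)=-\int_{\{\ell>t\}}\Delta p=E_P\bigl[S\,1\{\ell(Y)\le t\}\bigr],\qquad \tilde J(t)=e^t\int_{\{\ell>t\}}p_0\,s .$$
Since $p\le e^Dp_0$, (4) gives $\int\tilde J=\int p\,s\le\tau_D+3\sqrt K$.

Let $\beta:\mathbb R\to[0,1]$ be continuous with compact support. By (7), (5) and (2),
$$\int\beta J=\int\beta(\ell)\,\nabla\ell\cdot\nabla p\le\frac12\int\beta A+\frac12E_P\bigl[\beta(\ell(Y))\|N\|^2\bigr].$$
Hence $\int\beta A\le K\,E_P\beta(\ell(Y))+\sqrt K+2\int\beta\tilde J$. Adding $\int(1-\beta)A$ gives
$$\operatorname{reg}(f_0,P)\le K\,E_P\beta(\ell(Y))+\int(1-\beta)J+C\bigl(\sqrt{KD}+D\bigr). \tag{13}$$

By the $L^1$ Berry–Esseen theorem [17], $S$ can be coupled with a standard normal variable $\xi$ so that $E|S-\sqrt{2K}\,\xi|\le C$. Among events of a given probability, the integral of $\xi$ is largest on an upper tail. Consequently,
$$J(t)\le\sqrt{2K}\,U(t)+C,\qquad U(t):=\varphi\bigl(\Phi^{-1}(F(t))\bigr).$$

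Choose $z_0=D/\sqrt{2K}$ and $\beta=(1-\varphi(z_0)/U)_+$, with $\beta=0$ where $U=0$. This function is continuous with compact support. Since $F(\ell(Y))$ is uniformly distributed,
$$E_P\beta(\ell(Y))=\int_{-z_0}^{z_0}\bigl(\varphi(z)-\varphi(z_0)\bigr)dz=\operatorname{erf}\Bigl(\frac D{2\sqrt K}\Bigr)-2z_0\varphi(z_0).$$
On $[0,D]$ we have $(1-\beta)J\le\sqrt{2K}\varphi(z_0)+C$. For $t>D$ we have $J(t)=0$, and for $t<0$ the Cauchy–Schwarz inequality gives $|J(t)|\le\sqrt{2K}e^{t/2}$. Thus
$$\int(1-\beta)J\le2Kz_0\varphi(z_0)+C(D+\sqrt K).$$
The terms containing $\varphi(z_0)$ cancel in (13), leaving
$$\operatorname{reg}(f_0,P)\le K\operatorname{erf}\Bigl(\frac D{2\sqrt K}\Bigr)+C\bigl(\sqrt{KD}+D\bigr). \tag{14}$$

For general $P\in\mathcal P_\varepsilon$, condition on the value $j$ of $\max\{1,\lceil\log g(X)\rceil\}$ to write $P=\sum_{j\ge1}q_jP_j$. Then $dP_j/dP_0\le e^{D_j}$ with $D_j=j+\log(1/q_j)$. The distribution $(q_j)$ has mean at most $\varepsilon+2$, and hence entropy at most $1+\log(\varepsilon+2)$. Therefore
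$$\sum_jq_jD_j\le\varepsilon+3+\log(\varepsilon+2).$$
The regret is convex in $P$, because the MMSE is concave. The right-hand side of (14) is concave and increasing in $D$, and its first term is $\sqrt{K/\pi}$-Lipschitz. Averaging (14) over $j$ proves the upper bound in Theorem 2. ∎

### 4.3. Proof of the lower bounds

Suppose that $P_0$ is the average of $P_1,\dots,P_k\in\mathcal P_\varepsilon$. Then $f_0$ minimizes the average regret over these priors, so
$$R_K^*(\varepsilon)\ge\frac1k\sum_{i=1}^k\operatorname{reg}(f_0,P_i)=\operatorname{mmse}(P_0)-\frac1k\sum_{i=1}^k\operatorname{mmse}(P_i). \tag{15}$$

**Random constellations.** Draw $n$ points independently and uniformly from a cube of volume $n/\lambda$, and let $X$ be uniform on them. Put $z_j=Y-x_j$ for the $n-1$ points $x_j\ne X$, and let
$$T=\sum_j\gamma(z_j),\qquad V=\sum_jz_j\gamma(z_j).$$
Given the constellation, the output density at $Y$ is $(\gamma(N)+T)/n$, and
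$$\hat N:=E[N|Y]=\frac{\gamma(N)N+V}{\gamma(N)+T}.$$
Given $(X,N)$, the characteristic function of $(T,V)$ at $(a,b)$ is
$$\Bigl(1+\frac\lambda n\int_{Y-\text{cube}}\bigl(e^{i(a+b\cdot z)\gamma(z)}-1\bigr)dz\Bigr)^{n-1}.$$
As $n\to\infty$, the distance from $Y$ to the complement of the cube tends to infinity in probability. Hence $(N,T,V)$ converges in distribution. In the limit, $(T,V)$ is independent of $N$, and the $z_j$ form a Poisson process of intensity $\lambda$. In particular, $ET=\lambda$, and $(T,-V)$ has the same distribution as $(T,V)$.

The MMSE equals $K-E[N\cdot\hat N]$, and $E(N\cdot\hat N)^2\le E\|N\|^4$. By uniform integrability and symmetry, its average over constellations tends to
$$\mathcal M(\lambda)=E\Bigl[\|N\|^2\frac T{\gamma(N)+T}\Bigr].$$

**Theorem 2.** The claim is trivial for $K=1$. For $K\ge2$, the density of $S$ is at most $C/\sqrt K$.

Let $k=\lfloor e^\varepsilon\rfloor$ and $D=\log k\ge\varepsilon-\log2$. Take $n$ divisible by $k$, and split the points by index into $k$ equal groups. Let $P_0$ be uniform on the constellation and $P_i$ uniform on the $i$th group. Each $P_i$ has divergence $D\le\varepsilon$ from $P_0$, so (15) gives
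$$R_K^*(\varepsilon)\ge\mathcal M(\lambda)-\mathcal M(\lambda/k).$$
Choose $\lambda=(2\pi)^{-K/2}e^{(D-K)/2}$, so that $\gamma(N)/\lambda=e^{-(S+D)/2}$. Jensen's inequality in $T$ gives
$$\mathcal M(\lambda/k)\le E\frac{\|N\|^2}{1+e^{-(S-D)/2}}\le K\Pr(S>D)+C\sqrt K .$$
In the last step, replacing $\|N\|^2$ by $K$ costs at most $E|S|$. Replacing the logistic function by a step function costs at most $C\sqrt K$, by the bound on the density of $S$.

At intensity $\lambda$, let $T'\le T$ be the sum of those terms $\gamma(z_j)$ that are at most $\lambda$. Then
$$E[T'/\lambda]=\Pr(S\ge-D)\ge c,\qquad \operatorname{Var}(T'/\lambda)=E\bigl[e^{-(S+D)/2}1\{S\ge-D\}\bigr]\le C/\sqrt K .$$
So $T\ge c\lambda$ with probability at least $1-C/\sqrt K$. The same two replacements now give $\mathcal M(\lambda)\ge K\Pr(S>-D)-C\sqrt K$. Hence
$$R_K^*(\varepsilon)\ge K\Pr(|S|<D)-C\sqrt K .$$
The Berry–Esseen theorem and $D\ge\varepsilon-\log2$ complete the proof of Theorem 2. ∎

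**A constellation with a uniform background.** It is shown next that, for a universal $\varepsilon_0\in(0,1)$,
$$R_K^*(\varepsilon)\ge c\,\varepsilon\sqrt{K\min\{L,K\}}\qquad\text{if }\varepsilon\le\varepsilon_0. \tag{16}$$
Choose $\kappa=(2\pi)^{-K/2}e^{-w/2}$ such that $\int\min\{\gamma,\kappa\}=\varepsilon/2$, and let $\lambda=\kappa/\varepsilon$. Let $P$ be uniform on the constellation, let $Q$ be uniform on the cube, and put $P_0=(P+\varepsilon Q)/(1+\varepsilon)$. Then $P,P_0\in\mathcal P_\varepsilon$ and $p\le2p_0$. For every $f$,
$$\operatorname{reg}(f,P)+2\operatorname{reg}(f,P_0)\ge\int p\,\bigl(\|f-f_P\|^2+\|f-f_0\|^2\bigr)\ge\tfrac12\operatorname{reg}(f_0,P).$$
Thus $R_K^*(\varepsilon)\ge\operatorname{reg}(f_0,P)/6$.

As $n\to\infty$, we have $n(Q*\gamma)(Y)\to\lambda$ and $n\nabla(Q*\gamma)(Y)\to0$ in probability. By (1), Fatou's lemma and the symmetry of $V$,
$$6R_K^*(\varepsilon)\ge E\frac{\kappa^2\|\hat N\|^2}{(\gamma(N)+T+\kappa)^2}\ge c\Pr(T\le\kappa)\,E\bigl[\|N\|^21\{w\le\|N\|^2\le w+2\}\bigr].$$
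Here $\Pr(T\le\kappa)\ge1/2$, because $E\min\{T,\kappa\}\le\lambda\int\min\{\gamma,\kappa\}=\kappa/2$. Writing $\varrho(x)\propto x^{K/2-1}e^{-x/2}$ for the density of $\|N\|^2$, we obtain $R_K^*(\varepsilon)\ge c\,w\varrho(w)$.

By Stirling's formula, $\Pr(S>x)\ge ce^{-Cx^2/K}$ for $0\le x\le K$. Since $\Pr(\|N\|^2>w)\le\varepsilon/2$, it follows that $w-K\ge c\sqrt{K\min\{L,K\}}$ if $\varepsilon_0$ is small enough. Finally,
$$\frac\varepsilon2=\int_0^w\varrho(x)e^{(x-w)/2}dx+\int_w^\infty\varrho(x)\,dx\le2w\varrho(w)\Bigl(\frac1K+\frac1{w-K}\Bigr).$$
Therefore $w\varrho(w)\ge c\,\varepsilon\min\{K,w-K\}$, which proves (16).

**A rare atom surrounded by distant ones.** Let $\Pi=\{z:\theta_j\cdot z\le h_j,\ j=1,\dots,k\}$ be a polyhedron with nonempty interior and $k$ facets, where $\|\theta_j\|=1$ and $|h_j|\le H$. Fix $\alpha\in(0,1)$ and $\delta>0$. Define $m\in(0,1)$ by
$$\frac m{1-m}=\frac{2(1-\alpha)\varepsilon}{\alpha^2},$$
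and suppose that $\varepsilon$ is small enough that $(1-m)/m>k$. By continuity, there is a $d>0$ with
$$\frac{1-m}m=e^{d^2/2-2d\delta}\sum_je^{-dh_j},\qquad\text{and then}\qquad d\ge\sqrt{2\log\frac{1-m}{mk}}-H . \tag{17}$$
Let $\nu$ be the distribution on the points $d\theta_j$ with weights proportional to $e^{-dh_j}$, and let $\delta_0$ be the unit mass at the origin. Put
$$P_0=(1-m)\nu+m\delta_0,\qquad P_\pm=P_0\pm\alpha m(\delta_0-\nu).$$
The densities $g=dP_\pm/dP_0$ satisfy $|g-1|\le\alpha$. Hence
$$D_{\rm KL}(P_\pm\Vert P_0)\le\frac{E_{P_0}(g-1)^2}{2(1-\alpha)}=\varepsilon .$$

By (17), the posterior probability of the origin under $P_0$ is
$$\zeta(y)=\frac1{1+e^{\psi(y)-2d\delta}},\qquad \psi(y)=\log\sum_je^{d(\theta_j\cdot y-h_j)} .$$
Moreover, $p_0=m\gamma/\zeta$ and $p_\pm/p_0=1\pm\alpha(\zeta-m)/(1-m)$. By (15) and (1),
$$R_K^*(\varepsilon)\ge\frac{\alpha^2}{1+\alpha}\int p_0\|\nabla\zeta\|^2=\frac{\alpha^2m}{1+\alpha}\int\gamma\,G(\psi-2d\delta)\,\|\nabla\psi\|^2,$$
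where $G(t)=e^{2t}/(1+e^t)^3$ has integral $1/2$.

Restrict the last integral to the points $z+r\theta_j$, where $z$ lies in the $j$th facet and $\delta\le r\le3\delta$. These prisms are disjoint, because $z$ is the point of $\Pi$ nearest to $z+r\theta_j$. On them, $\gamma(z+r\theta_j)\ge\gamma(z)e^{-3\delta H-9\delta^2/2}$.

Along each such ray, $\psi$ is convex and lies between $rd$ and $rd+\log k$ for all $r\ge0$. Its slope for $r\ge\delta$ is therefore at least $d':=d-\delta^{-1}\log k$. If $d'>0$, then $\psi-2d\delta$ increases through all of $[-d'\delta,d'\delta]$ as $r$ runs from $\delta$ to $3\delta$. Integrating along the rays gives
$$R_K^*(\varepsilon)\ge\varepsilon\,d'\operatorname{Per}(\Pi)\cdot(1-m)\frac{1-\alpha}{1+\alpha}\,e^{-3\delta H-9\delta^2/2}\cdot2\int_{-d'\delta}^{d'\delta}G . \tag{18}$$

**Theorem 3.** Fix $\Pi$, $\alpha$ and $\delta$, and let $\varepsilon\to0$ in (18). By (17), $d'\ge(1-o(1))\sqrt{2L}$. Letting $\alpha,\delta\to0$ afterwards gives
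$$\liminf_{\varepsilon\to0}\frac{R_K^*(\varepsilon)}{\varepsilon\sqrt{2L}}\ge\operatorname{Per}(\Pi).$$
The supremum over polyhedra equals $\Gamma_K$. Indeed, a convex set can be intersected with a large ball and then approximated by polytopes, and the boundary measures converge weakly under this approximation [18, Section 4.2]. For $K=1$, short intervals around the origin give $\Gamma_1=2\varphi(0)$. ∎

**Theorem 1.** Nazarov's construction [11] provides, for every $K$, a polyhedron with
$$\log k\le C\sqrt K,\qquad H=2K^{1/4},\qquad \operatorname{Per}(\Pi)\ge cK^{1/4}. \tag{19}$$
A short verification in the spirit of [19] is included for completeness. For bounded $K$, a half-space suffices. For large $K$, let $\Pi=\{z:\xi_j\cdot z\le K^{3/4}\text{ for all }j\}$, with $\lceil1/\Phi(-K^{1/4})\rceil$ independent standard Gaussian vectors $\xi_j$. If $\|z\|^2=K+x\sqrt K$, then $\Pr(z\in\Pi)\to\exp(-e^{x/2})$, which is strictly decreasing in $x$. By the central limit theorem, the quantity
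$$K^{-1/2}\int_\Pi(K-\|z\|^2)\gamma(z)\,dz,$$
which is at most $1$, has a mean that tends to a positive constant. With probability tending to one, all $\|\xi_j\|\ge\sqrt K/2$, so that all $h_j\le H$. On this event, the divergence theorem bounds the integral by $H\operatorname{Per}(\Pi)$. This proves (19).

Use this polyhedron in (18), with $\alpha=1/2$ and $\delta=1/H$. If $L\ge C_1K^{3/2}$ for a sufficiently large universal $C_1$, then (17) gives $d'\ge\sqrt L/2$ and $d'\delta\ge1$. Hence $R_K^*(\varepsilon)\ge c\,\varepsilon K^{1/4}\sqrt L$. If $L<C_1K^{3/2}$ and $\varepsilon\le\varepsilon_0$, the same bound already follows from (16). Together with (16), this shows that
$$R_K^*(\varepsilon)\ge c\,\varepsilon\Lambda_K(L)\qquad\text{if }\varepsilon\le\varepsilon_0 .$$

For $\varepsilon>\varepsilon_0$, we have $\Lambda_K(L)\asymp\sqrt K$. Monotonicity in $\varepsilon$ gives $R_K^*(\varepsilon)\ge c\sqrt K$, and Theorem 2 gives $R_K^*(\varepsilon)\ge c\min\{K,\varepsilon\sqrt K\}-C\sqrt K$. A convex combination of these two bounds yields $R_K^*(\varepsilon)\ge c\min\{K,\varepsilon\sqrt K\}$.

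Finally, $R_K\ge R_K^*$, and the pair $P_0=\mathcal N(0,I)$, $P=\mathcal N(x,I)$ with $\|x\|^2=2\varepsilon$ shows that $R_K(\varepsilon)\ge\varepsilon/2$. This completes the proof of Theorem 1. ∎

## 5. Examples

### 5.1. MMSE bounds for an arbitrary reference

Let $h(x)=E\|f_0(x+N)-x\|^2$ be the risk function of the nominal estimator. For every $P_0$ and every $P\in\mathcal P_\varepsilon$,
$$E_P[h(X)]-R_K(\varepsilon)\le\operatorname{mmse}(P)\le E_P[h(X)] .$$
The largest and the smallest MMSE over $\mathcal P_\varepsilon$ are therefore within $R_K(\varepsilon)$ of the extreme values of $E_P[h(X)]$. The latter is a linear problem of the type treated by exponential tilting in [1, Section 4.1]. For $\varepsilon=o(\sqrt K)$, both problems of [1] thus reduce to it with a vanishing error per coordinate, whatever the reference prior. This includes the minimum, which is not a convex optimization problem.

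### 5.2. The value of side information

Let $W$ be side information such that $(X,W)$ is independent of $N$. With $P_0$ the distribution of $X$, the reduction in MMSE due to $W$ is the average of $\operatorname{reg}(f_0,P_{X|W})$. The average divergence of $P_{X|W}$ from $P_0$ is the mutual information $I=I(X;W)$. Since the upper bound in Theorem 2 is concave in $\varepsilon$,
$$\operatorname{mmse}(X|Y)-\operatorname{mmse}(X|Y,W)\le K\operatorname{erf}\Bigl(\frac I{2\sqrt K}\Bigr)+C\Bigl(\sqrt{K(1+I)}+I\Bigr).$$
The leading term is attained when $W$ is the group index in Section 4.3. For comparison, if $X\in[-1,1]^K$, the usual argument through Pinsker's inequality (cf. [20]) gives the bound $2KI$, which is trivial beyond half a nat. The bound above requires no boundedness and remains informative up to order $\sqrt K$ nats.
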